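\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.25in, 9.25in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{float,algorithm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{asm}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Root-Exponential Convergence of a Warped Kernel Solver for Pricing Equations with Piecewise Analytic Payoffs}
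\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinks in the payoff limit the accuracy of kernel solvers for pricing equations. We show that an explicit warp of the Gaussian kernel gives root-exponential convergence in spite of them. We consider equations on $\R^d$ with bounded, analytic, time-independent coefficients and an analytic jump density with exponential tails. The model is either uniformly elliptic, or a driftless pure-jump model with at most Variance Gamma activity. The payoff is continuous, exponentially damped, and piecewise analytic, with kinks on finitely many known hyperplanes. With $N$ explicit collocation points and no lateral boundary condition, the regularized least-squares solution has error $O(\exp(-cN^{1/(2d+2)}))$, locally uniformly in space and up to maturity. Greeks of every order converge at the same rate before maturity, away from the kinks in the pure-jump case. The result covers the unsmoothed max-call on any number of assets, with constants that depend on this number. In contrast, for the Bachelier call, the parabolic kernel of Filipovic and Tissot-Daguette has uniform error at least $10^{-5}N^{-3}$, whatever its parameters and collocation points.
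\end{abstract}

{\small
\noindent\textbf{Keywords.} Least-squares kernel collocation, variably scaled kernels, exponential convergence, partial integro-differential equations, Greeks.

\vspace{2mm}
\noindent\textbf{MSC Codes.} 65M70, 65M15, 46E22, 35R09, 91G60.}

\section{Introduction}\label{sec:intro}

Let $g:\R^d\to\R$ be a payoff with maturity $T>0$. We study the pricing equation
\begin{equation}\label{eq:pide}
\calA u\coloneqq\partial_tu+\calG u=0\quad\text{on }[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
where
\begin{equation}\label{eq:generator}
\calG f=\sum_{i,j=1}^da_{ij}\partial_{ij}f+b\cdot\nabla f-rf
+\int\big(f(\cdot+z)-f-z\cdot\nabla f\big)\,\nu(\cdot,z)\,dz .
\end{equation}

Filipovic and Tissot-Daguette~\cite{FT} solve such equations by regularized least-squares collocation in a reproducing kernel Hilbert space (RKHS). Their solver needs no mesh, treats local and nonlocal terms alike, and returns the Greeks by differentiation. They leave its convergence open. Their experiments also locate the main difficulty. Although they adapt the kernel to parabolic scaling, the Gamma of a call and the price of a max-call lose accuracy close to maturity. For the max-call, this happens even with a smoothed payoff.

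Gaussian kernels are attractive because they approximate analytic functions exponentially well. Option payoffs, however, have kinks, and in several dimensions the kinks intersect. We ask whether a single explicit kernel can keep this type of accuracy for such payoffs, up to maturity and in the presence of jumps.

\paragraph{Contributions.}
Suppose that $g$ is continuous and piecewise analytic, with kinks on known hyperplanes $\{\ell_j=0\}$. For models with a diffusion, we use a Gaussian kernel in the features
\[
\ln(T-t+\eps),\qquad \arsinh\frac{\ell_j(x)}{\sqrt{T-t+\eps}}\quad(j=1,\dots,J),\qquad x .
\]
Each kink contributes one feature. Intersections of kinks need no separate treatment.

First, we prove that the solver of~\cite{FT}, with this kernel and $N$ explicit collocation points, has error $O(\exp(-cN^{1/(2d+2)}))$, locally uniformly in space and up to maturity (Theorem~\ref{thm:main}). The number of unknowns is thus polynomial in the number of correct digits. We assume a damped payoff, uniform ellipticity, and analytic, time-independent coefficients. The jump density is analytic with exponential tails. It may depend on the state and have infinite variation. With a time-independent spatial warp, the theorem also holds for pure-jump models of Variance Gamma type.

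Second, Greeks of all orders converge at the same rate, with explicit weights that describe the approach to maturity and to the kinks (Corollary~\ref{cor:greeks}).

Third, we show that the parabolic kernel of~\cite{FT} cannot achieve such a rate. For the Bachelier call, its uniform error is at least of order $N^{-3}$, however it is tuned (Proposition~\ref{prop:lower}).

The main step is a regularity result. In the above features, a slightly regularized price is analytic with a radius that depends neither on the point nor on $\eps$ (Proposition~\ref{prop:analytic}). We prove this by complex deformations of the state space that are tangent to all kinks at once. The same deformations control the nonlocal residual between collocation points.

\paragraph{Related literature.}
The solver is a regularized form of symmetric collocation~\cite{FS,Wendland} and rests on the representer theorem~\cite{KW}. Batlle et al.~\cite{Batlle} prove algebraic rates for solutions that lie in the RKHS. Bona-Pellissier et al.~\cite{PIKS} prove consistency without this assumption, and rates under source conditions. The exponential sampling inequalities of Rieger and Zwicknagl~\cite{RZ} require infinitely smooth functions. For jump-diffusions, Servais and Hainaut~\cite{SH} combine a Gaussian-process solver with an iteration on the jump term. They prove that the iteration converges when its local problems are solved exactly.

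Our kernel is a variably scaled kernel in the sense of Bozzini et al.~\cite{VSK}, with several scale functions. See De Marchi~\cite{DeMarchi} for a recent account. Hyperbolic-sine grids around the strike are familiar from finite differences~\cite{TR}. Approximation by rescaled Gaussian RKHSs is studied in~\cite{vdVvZ}, and on submanifolds in~\cite{YD}.

Root-exponential rates for singular solutions are the subject of $hp$ finite element theory~\cite{GB}. They rely on weighted analytic regularity, proved for elliptic problems in polygons and polyhedra by Costabel et al.~\cite{CDN}. For parabolic problems, Sch\"otzau and Schwab~\cite{SS} and Perugia et al.~\cite{PSZ} obtain exponential convergence in time. Melenk and Rieder~\cite{MR} obtain it in space and time for the fractional heat equation with analytic data in dimensions one and two. Ga\ss{} et al.~\cite{Gass} interpolate option prices exponentially well on parameter ranges where they are analytic. We know of no published rate of this type that holds up to maturity for multi-asset kinked payoffs with variable coefficients or jumps.

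Deriving analyticity from analytic dependence on auxiliary parameters is the parameter trick of Angenent~\cite{Angenent}. Escher et al.~\cite{EPS} use it with localized translations. We choose the directions and sizes of these translations according to the nearest kinks. Our lower bound is in the spirit of the results of Borwein and Erd\'elyi~\cite{BE} on exponential sums, but has a direct proof.

\paragraph{Outline.}
Section~\ref{sec:prelim} contains the assumptions and basic estimates. Section~\ref{sec:solver} defines the solver and states the results. Section~\ref{sec:examples} applies them to standard contracts, and Section~\ref{sec:conclusion} discusses their limits. All remaining proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a real or complex vector, $x\cdot y=\sum_ix_iy_i$, and $\langle x\rangle=(1+x\cdot x)^{1/2}$. The $L^2$ Sobolev spaces on $\R^d$ are denoted by $H^m$. Fix constants $\rho_0\in(0,1/4]$ and $C_0>0$.

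\subsection{Payoffs and Models}

Let $\ell_1,\dots,\ell_J$ be affine functions on $\R^d$ with $|\nabla\ell_j|=1$ and $|\ell_j(0)|\le C_0$, and set $\Sigma=\bigcup_j\{\ell_j=0\}$. We call the connected components of $\R^d\setminus\Sigma$ \emph{cells}. The hyperplanes need not be in general position.

\begin{asm}\label{asm:payoff}
The payoff $g$ is continuous. On each cell $O$, it agrees with a function $g_O$ that is holomorphic and satisfies $|g_O(x)|\le C_0e^{-\rho_0|x|}$ on $\{x\in\C^d:\dist(x,O)<\rho_0\}$.
\end{asm}

In particular, $g$ is bounded, Lipschitz, and in $H^1$. Growing payoffs are brought to this form by damping, see Section~\ref{sec:examples}.

\begin{asm}\label{asm:model}
The real coefficients $a=a^\top$, $b$, and $r$ extend to bounded holomorphic functions on $\{|\im x|<\rho_0\}$. The density $\nu\ge0$ has a holomorphic extension such that, for every $z\in\R^d\setminus\{0\}$,
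\[
|\nu(x,z')|\le\bar\nu(z)\qquad\text{for }x,z'\in\C^d\text{ with }|\im x|<\rho_0,\quad|z'-z|<\rho_0\min(1,|z|),
\]
where $\int|z|^2e^{\rho_0|z|}\bar\nu(z)\,dz<\infty$. Moreover, one of the following holds on $\R^d$:
\begin{itemize}
\item[\textnormal{(E)}] $a\ge\rho_0I$.
\item[\textnormal{(P)}] $a=0$, $b=\int z\,\nu(\cdot,z)\,dz$, and $\bar\nu(z)\le C_0|z|^{-d}$ for $|z|\le1$.
\end{itemize}
\end{asm}

The elliptic case (E) includes $\nu=0$. In the pure-jump case (P), the generator reduces to $\calG f=\int(f(\cdot+z)-f)\nu(\cdot,z)\,dz-rf$.

Both assumptions are in force throughout, except in Proposition~\ref{prop:lower} and where Section~\ref{sec:examples} says otherwise. The letters $c$ and $C$ denote positive constants that depend only on the \emph{data} $d,T,\calG,\bar\nu,\rho_0,C_0,J$, and the normals $\nabla\ell_j$.

\subsection{Stability and Regularization}

\begin{lemma}\label{lem:max}
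Let $W(x)=A+A'e^{\rho_0\langle x\rangle}$ with $A,A'\ge0$. Let $f$, $\partial_tf$, $\nabla f$, and $\nabla^2f$ be bounded and continuous on $[0,T]\times\R^d$. If $|f(T,\cdot)|\le W$ and $|\calA f|\le W$, then $|f|\le CW$. In case \textnormal{(P)}, it suffices that $f$ is bounded, Lipschitz, and differentiable in $t$.
\end{lemma}

By the solution of \eqref{eq:pide} we mean $u(t,\cdot)=e^{(T-t)\calG}g$ in case (E), where the semigroup acts on $L^2$. In case (P), we mean the bounded Lipschitz solution that is differentiable in $t$.

For $0<\eps\le1/2$, let $g_\eps=e^{\eps\Delta}g$. In case (P), let $\calG^\eps$ be the pure-jump generator with discount rate $r$ and density $m_\eps(z)\nu(x,z)$, where $m_\eps(z)=z\cdot z/(z\cdot z+\eps^2)$. Define
\[
u_\eps(t,\cdot)\coloneqq e^{(T-t+\eps)\calG}g\quad\text{in case (E)},\qquad
u_\eps(t,\cdot)\coloneqq e^{(T-t)\calG^\eps}g_\eps\quad\text{in case (P)}.
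\]
This function appears only in the analysis. The solver uses the original $g$ and $\calG$.

\begin{lemma}\label{lem:reg}
The solution $u$ is well defined. The function $u_\eps$ is smooth with bounded derivatives, and $|u_\eps-u|+|\calA u_\eps|\le C\sqrt\eps$ on $[0,T]\times\R^d$. In case \textnormal{(E)}, we also have $\|e^{s\calG}f\|_\infty\le Cs^{-d}\|f\|_{L^2}$ for $0<s\le T$.
\end{lemma}

\subsection{Gaussian Kernels}

The RKHS of the kernel $e^{-\frac n2|y-y'|^2}$ on $\R^q$ consists of the restrictions of the entire functions $F$ that are real on $\R^q$ and have finite norm
\begin{equation}\label{eq:fock}
\|F\|_n^2=\Big(\frac n\pi\Big)^q\int_{\C^q}|F(w)|^2e^{-2n|\im w|^2}\,dw .
\end{equation}
These functions satisfy
\begin{equation}\label{eq:growth}
|F(w)|\le e^{n|\im w|^2}\|F\|_n,\qquad w\in\C^q .
\end{equation}
See Steinwart et al.~\cite{SHS}. If the kernel is composed with a map $\Psi$ into $\R^q$, the new RKHS consists of the functions $h=F\circ\Psi$. The norm of $h$ is the smallest value of $\|F\|_n$ among such representations.

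\section{The Warped Kernel Solver}\label{sec:solver}

\subsection{Kernel and Algorithm}

The solver has a fixed parameter $L\ge1$ and a refinement level $n\in\mathbb N$. We set
\begin{equation}\label{eq:parameters}
\eps=e^{-n/L^2},\qquad\lambda=e^{-n/L}.
\end{equation}
We identify $(t,x)$ with $p=(s,x)$, where $s=T-t+\eps$. The domain becomes $\Omega=[\eps,T+\eps]\times\R^d$, and $\Omega_R$ denotes its part with $|x|\le R$. Let
\[
\varsigma(s)=\sqrt s\quad\text{in case (E)},\qquad\varsigma(s)=\sqrt\eps\quad\text{in case (P)}.
\]
Write $\ell_{J+i}(x)=x_i$ for $i=1,\dots,d$, and $q=1+J+d$. The feature map $\Psi=(\psi_0,\dots,\psi_{J+d})$ is given by
\[
\psi_0=\ln s,\qquad\psi_j=\arsinh\frac{\ell_j(x)}{\varsigma(s)}\quad(1\le j\le J),\qquad\psi_j=\ell_j(x)\quad(j>J).
\]
Let $\calH$ be the RKHS on $\Omega$ with kernel
\begin{equation}\label{eq:kernel}
k(p,p')=\exp\Big\{-\frac n2|\Psi(p)-\Psi(p')|^2\Big\}.
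\end{equation}

We call $B\subseteq\{1,\dots,J+d\}$ a \emph{basis} if $(\nabla\ell_j)_{j\in B}$ is a basis of $\R^d$. Then $\Psi_B=(\psi_0,(\psi_j)_{j\in B})$ maps $(0,\infty)\times\R^d$ bijectively onto $\R^{1+d}$. Its inverse $\Xi_B(y)=(s,x)$ is entire, being determined by
\begin{equation}\label{eq:inverse}
s=e^{y_0},\qquad\ell_j(x)=\varsigma(e^{y_0})\sinh y_j\quad(j\in B,\ j\le J),\qquad\ell_j(x)=y_j\quad(j\in B,\ j>J).
\end{equation}

\begin{algorithm}[H]
\caption{Warped Kernel Solver}\label{alg:solver}
\begin{itemize}
\item[I.] \textbf{Tile} $[\ln\eps,\ln(T+\eps)]\times\R^d$ by congruent closed boxes with side lengths in $[\frac1{2L},\frac1L]$. In each box, take the tensor grid with $n+1$ Chebyshev--Lobatto nodes per direction.
\item[II.] \textbf{Map} the nodes by $\Xi_B$, for every basis $B$. Let $X_1$ be the set of all images that lie in $\Omega_n$, and let $X_2$ be the set of points of $X_1$ with $t=T$.
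\item[III.] \textbf{Return} the minimizer $\widehat h_n$ over $h\in\calH$ of
\[
\widehat\Phi_\lambda(h)=\sum_{p\in X_1}|\calA h(p)|^2+\sum_{p=(\eps,x)\in X_2}|h(p)-g(x)|^2+\lambda\|h\|_\calH^2 .
\]
\end{itemize}
\end{algorithm}

The grids of different bases are simply superposed. Step III is the empirical problem of~\cite[Section~3.2]{FT}, with weights equal to the numbers of points. The functionals $h\mapsto\calA h(p)$ are continuous by Proposition~\ref{prop:residual} below. Hence $\widehat h_n$ is a combination of $N=|X_1|+|X_2|$ operator-induced representers, and its coefficients solve one positive definite $N\times N$ system.

\subsection{Convergence of Prices and Sensitivities}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:payoff} and~\ref{asm:model} hold. There is $L_0$, depending only on the data, such that for every $L\ge L_0$ and all $n\ge n_0(L)$,
\begin{equation}\label{eq:main}
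N\le CL^{d+1}n^{2d+2}\qquad\text{and}\qquad
\sup_{0\le t\le T,\ |x|\le 2n/3}|\widehat h_n(t,x)-u(t,x)|\le Ce^{-2n/(5L^2)} .
\end{equation}
In particular, the error is at most $C\exp(-c_LN^{1/(2d+2)})$. The constants $n_0(L)$ and $c_L>0$ depend only on $L$ and the data.
\end{theorem}

The sensitivities are measured against the local length scale
\[
\delta(t,x)=\begin{cases}\min\big(1,\dist(x,\Sigma)+\sqrt{T-t}\big)&\text{in case (E)},\\ \min\big(1,\dist(x,\Sigma)\big)&\text{in case (P)}.\end{cases}
\]

\begin{corollary}\label{cor:greeks}
In the setting of Theorem~\ref{thm:main}, the solution $u$ is smooth on $\{t<T,\ \delta>0\}$. At all points of this set with $|x|\le n/2$, and for every $m\ge0$ and multi-index $\alpha$,
\[
\big|\partial_t^m\partial_x^\alpha(\widehat h_n-u)(t,x)\big|\le C_{L,m,\alpha}\,\frac{e^{-n/(3L^2)}}{(T-t)^m\,\delta(t,x)^{|\alpha|}} .
\]
\end{corollary}

In case (E), for instance, the Gamma error is $O(\eps^{1/3}/(T-t))$, including at the strike. It is therefore exponentially small in $n$ until an exponentially short time before maturity.

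\subsection{Analyticity and Approximation in Feature Space}

Theorem~\ref{thm:main} rests on three propositions. For $p=(s,x)\in\Omega$, let
\[
\delta_j(p)=\big(\ell_j(x)^2+\varsigma(s)^2\big)^{1/2}\quad(j\le J),\qquad\delta_j(p)=1\quad(j>J),
\]
and define the complex neighborhood
\[
\calD_\rho(p)=\big\{(s',x')\in\C^{1+d}:\ |s'-s|<\rho s,\ \ |\ell_j(x')-\ell_j(x)|<\rho\,\delta_j(p)\text{ for }1\le j\le J+d\big\}.
\]
Like the Dikin ellipsoid of interior-point methods, it is thin across nearby hyperplanes and long parallel to them. It contains all $(s',x')$ with $|s'-s|<\rho s$ and $|x'-x|<c\rho\varsigma(s)$.

In the following statements, $L\ge1$ is arbitrary and $n\ge n_0(L)$. The constants $\rho,c,C$ depend only on the data, and not on $L$.

\begin{proposition}\label{prop:analytic}
There is $\rho>0$ such that, for every $p\in\Omega$, the function $u_\eps$ extends holomorphically to $\calD_\rho(p)$, with $|u_\eps|\le\eps^{-C}$ there.
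\end{proposition}

The operator $\calA$ preserves this type of analyticity, although jumps connect points with very different length scales.

\begin{proposition}\label{prop:residual}
Let $h\in\calH$. On $\Omega$, the function $\calA h$ and the derivatives of $h$ of order at most two are bounded by $\eps^{-C}\|h\|_\calH$. There is $\rho>0$ such that, for every $p\in\Omega$, both $h$ and $\calA h$ extend holomorphically to $\calD_\rho(p)$ and are bounded there by $e^{Cn}\|h\|_\calH$.
\end{proposition}

Finally, $u_\eps$ is close to an element of $\calH$ of moderate norm.

\begin{proposition}\label{prop:approx}
There is $h^\star\in\calH$ with $\|h^\star\|_\calH\le\eps^{-C}$ such that
\[
|h^\star-u_\eps|+|\calA(h^\star-u_\eps)|\le\eps^{-C}e^{-cn}\qquad\text{on }\Omega_n .
\]
\end{proposition}

Since $\eps^{-C}=e^{Cn/L^2}$, the factor $e^{-cn}$ dominates when $L$ is large. The penalty term bounds $\widehat h_n$ on all of $\Omega$, and this bound takes the place of a lateral boundary condition.

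\subsection{A Lower Bound for the Parabolic Kernel}

For $d=1$, the parabolic kernel of~\cite[Section~4]{FT} is
\begin{equation}\label{eq:oldkernel}
\exp\Big\{-\frac{\gamma_0}2|t-t'|^2-\frac{\gamma_1}2\Big|\frac{x}{\sqrt{T-t+\eps}}-\frac{x'}{\sqrt{T-t'+\eps}}\Big|^2\Big\}.
\end{equation}
At a given time, it has the same length scale at the strike and far from it. No choice of this scale is adequate for both regions.

\begin{proposition}\label{prop:lower}
Let $\calA=\partial_t+\frac12\sigma^2\partial_{xx}$ and $g(x)=(x-K)^+$. Let $h$ be a linear combination of $N\ge1$ representers of $\calA$ or of point evaluations for the kernel \eqref{eq:oldkernel}, at arbitrary points and with arbitrary $\gamma_0,\gamma_1,\eps>0$. Then
\[
\sup_{|x-K|\le1}|h(T,x)-g(x)|\ge10^{-5}N^{-3}.
\]
\end{proposition}

The bound holds for all objective weights and regularization parameters. It also holds for Nystr\"om approximations with $N$ selected representers. It concerns the uniform error, and does not restrict the error at a fixed time $t<T$.

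\section{Examples}\label{sec:examples}

We first remove the decay condition on the payoff. Suppose that the pieces $g_O$ grow at most like $e^{\beta_0|x|}$, with $\beta_0\ge0$, and that $\int|z|^2e^{\beta_1|z|}\bar\nu(z)\,dz<\infty$ for some $\beta_1>\beta_0$. Choose $\beta\in(\beta_0,\beta_1)$ and put $w(x)=e^{\beta\langle x\rangle}$. The damped price $u/w$ solves \eqref{eq:pide} with payoff $g/w$ and generator $f\mapsto w^{-1}\calG(wf)$. This generator has the form \eqref{eq:generator}, with the same $a$ and with
\[
\widetilde\nu(x,z)=\frac{w(x+z)}{w(x)}\nu(x,z),\qquad
\widetilde b=b+\frac{2a\nabla w}{w}+\int z(\widetilde\nu-\nu)\,dz,\qquad
\widetilde r=-\frac{\calG w}w .
\]
The function $\ln w$ is holomorphic with bounded derivatives on a strip. Hence both assumptions hold, with new $\rho_0$ and $C_0$, and each of the cases (E) and (P) is preserved. We solve the damped equation and multiply the result by $w$. On compact sets, this changes only the constants in the error bounds.

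\subsection{Bachelier and Multi-Asset Black--Scholes Models}

In a nondegenerate Bachelier model, every continuous piecewise linear payoff is covered. This includes calls, spreads, and baskets. For the call, Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} thus give root-exponential and at best algebraic convergence for the same price.

The nondegenerate Black--Scholes model is in case (E) in log-prices. So are uniformly elliptic local volatility models whose coefficients are bounded and holomorphic on a strip. The max-call $(\max_ie^{x_i}-K)^+$ has its kinks on the $d(d+1)/2$ hyperplanes $x_i=x_j$ and $x_i=\ln K$. The results therefore apply to it without payoff smoothing.

For an arithmetic basket with weights $\pi_i>0$, use the coordinates $y_1=\ln\sum_i\pi_ie^{x_i}$ and $y_i=x_i-x_1$ for $i\ge2$. This map and its inverse have bounded holomorphic derivatives on a strip. The diffusion remains in case (E), and the payoff becomes $(e^{y_1}-K)^+$.

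\subsection{Jump-Diffusion and Variance Gamma Models}

Case (E) allows nondegenerate Gaussian jumps in any dimension. For $d=1$, it allows densities of the form $c_\pm e^{-\mu_\pm|z|}|z|^{-1-Y}$ on the two half-lines, with $Y<2$ and $\mu_\pm>0$. For calls, the damping above applies if $\mu_\pm>1$.

The Variance Gamma model has such a density with $Y=0$, no diffusion, and a constant drift $b_0$. In the moving coordinate $x+b_0(T-t)$, it belongs to case (P). This covers the call considered in~\cite[Section~4.4]{FT}.

\subsection{Digital Payoffs}

In case (E), let $g=g_0\prod_{j\le J}\mathbf 1_{\{\ell_j>0\}}$, where $g_0$ is holomorphic on $\{|\im x|<\rho_0\}$ with $|g_0|\le C_0e^{-\rho_0|x|}$. For $0<\kappa\le1$, put $g^\kappa=g_0\prod_j\min(1,\ell_j^+/\kappa)$. Then $\kappa^Jg^\kappa$ satisfies Assumption~\ref{asm:payoff} for the $2J$ functions $\ell_j$ and $\ell_j-\kappa$, with data independent of $\kappa$. Moreover, $\|g-g^\kappa\|_{L^2}\le C\sqrt\kappa$. The solver is linear in the payoff. By Theorem~\ref{thm:main} and Lemma~\ref{lem:reg}, applying it to $g^\kappa$ gives the digital price with error at most
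\[
C\kappa^{-J}\eps^{2/5}+C(T-t)^{-d}\sqrt\kappa,\qquad t<T,\quad|x|\le2n/3 .
\]
With $\kappa=\eps^{1/(5J)}$, the convergence is again root-exponential for each $t<T$.

\section{Conclusion}\label{sec:conclusion}

For the analytic models of Assumption~\ref{asm:model}, one inverse hyperbolic sine feature per kink makes least-squares kernel collocation converge root-exponentially, for prices and for Greeks. The parabolic warp alone gives at best an algebraic uniform rate, even for the Bachelier call.

The result has limits. Its constants depend on the dimension, so it does not remove the curse of dimensionality. We have not made $L_0$ explicit, and we do not claim that the exponent $1/(2d+2)$ is optimal. The analysis assumes exact arithmetic and exact jump integrals, and we report no numerical experiments. Degenerate diffusions, such as the Heston and Bates models, are not covered. Neither are pure-jump models that are more active than allowed in case~(P).

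\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
We may assume $A'>0$ and let $A'\to0$ afterwards. The moment condition on $\bar\nu$ gives $|\calG W|\le CW$. For $\kappa>0$, the function $\phi=\pm e^{-\kappa(T-t)}f-W$ tends to $-\infty$ as $|x|\to\infty$, and $\phi(T,\cdot)\le0$. If it is positive somewhere, it has a positive maximum at a point with $t<T$. There $\partial_t\phi\le0$ and $\calG\phi\le-r\phi$, so that $\calA\phi\le C\phi$. On the other hand,
\[
\calA\phi=\kappa(\phi+W)\pm e^{-\kappa(T-t)}\calA f-\calG W\ge\kappa\phi+(\kappa-1-C)W .
\]
This is a contradiction once $\kappa$ exceeds a constant. Hence $\phi\le0$. In case (P), the argument uses no spatial derivative of $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By Cauchy's estimates, all $x$-derivatives of $a,b,r$ are bounded, and those of $\nu$ are $O(\bar\nu(z))$. Since $g$ is Lipschitz,
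\[
\|g_\eps-g\|_\infty\le C\sqrt\eps,\qquad\|\nabla g_\eps\|_\infty\le C,\qquad\|\nabla^2g_\eps\|_\infty\le C/\sqrt\eps .
\]

\emph{Case (E).} The operator $\sum a_{ij}\partial_{ij}$ generates an analytic semigroup on each $H^m$, with domain $H^{m+2}$. We have
\begin{equation}\label{eq:L2taylor}
\|f(\cdot+z)-f-z\cdot\nabla f\|_{L^2}\le|z|^2\|\nabla^2f\|_{L^2}.
\end{equation}
Hence the jumps with $|z|\le\kappa$ define an operator $H^{m+2}\to H^m$ whose norm tends to zero with $\kappa$. The other terms of $\calG$ are bounded from $H^{m+1}$ to $H^m$. A perturbation of relative bound zero preserves the domain and the generation of an analytic semigroup~\cite[Section~3.2]{Pazy}. Thus $\calG$ generates an analytic semigroup on each $H^m$, with domain $H^{m+2}$.

This gives the smoothness of $u_\eps$, the identity $\calA u_\eps=0$, and the bound
\[
\|e^{s\calG}f\|_\infty\le C\|e^{s\calG}f\|_{H^{2d}}\le Cs^{-d}\|f\|_{L^2}.
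\]
Lemma~\ref{lem:max}, with horizon $T+1$, gives $\|e^{s\calG}f\|_\infty\le C\|f\|_\infty$ for $f\in\bigcap_mH^m$ and $s\le T+1$. By mollification, this extends to $f\in L^2\cap L^\infty$. The estimate for $u_\eps-u$ now follows from
\[
e^{\eps\calG}g-g=(e^{\eps\calG}-I)(g-g_\eps)+\int_0^\eps e^{s\calG}\calG g_\eps\,ds .
\]

\emph{Case (P).} The bounds on $\bar\nu$ imply
\begin{equation}\label{eq:activity}
\int|z|\,\bar\nu\,dz\le C,\qquad\int m_\eps\bar\nu\,dz\le C\ln(1/\eps),\qquad\int|z|(1-m_\eps)\bar\nu\,dz\le C\eps .
\end{equation}
So $\calG^\eps$ is bounded on each $C_b^m(\R^d)$, and $u_\eps$ is smooth with bounded derivatives. The semigroup $e^{s\calG^\eps}$ is positive and has norm at most $e^{Cs}$ on $C_b$. Differentiating the equation for $u_\eps$ gives
\[
|(\partial_t+\calG^\eps)\partial_iu_\eps|\le C\|u_\eps(t,\cdot)\|_\infty+C\|\nabla u_\eps(t,\cdot)\|_\infty .
\]
By Gronwall's lemma, $|u_\eps|+|\nabla u_\eps|\le C$. Then \eqref{eq:activity} yields $|\partial_tu_\eps|\le C$ and $|\calA u_\eps|=|(\calG-\calG^\eps)u_\eps|\le C\eps$.

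By Lemma~\ref{lem:max}, $|u_\eps-u_{\eps'}|\le C\sqrt\eps$ for $\eps'<\eps$. Hence $u_\eps$ converges uniformly, at this rate, to a bounded Lipschitz function $u$. By dominated convergence, $\calG u_\eps\to\calG u$ uniformly. So $u$ solves \eqref{eq:pide}, and it is unique by Lemma~\ref{lem:max}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:solver}}

Since $n\ge n_0(L)$, constants and fixed powers of $n$ are bounded by any fixed negative power of $\eps$. We also use the following form of Cauchy's estimates. Let $f$ be holomorphic with $|f|\le M$ on the complex ball $\{|w|<\rho\}$. Restricting $f$ to complex lines shows that its homogeneous Taylor term of degree $i$ is bounded by $M(|w|/\rho)^i$. Hence its Taylor polynomial $P$ of degree $m$ satisfies
\begin{align}
|f(w)-P(w)|&\le M(|w|/\rho)^m&&\text{for }|w|\le\rho/2,\label{eq:taylor1}\\
|P(w)|&\le(m+1)M\max(1,|w|/\rho)^m&&\text{for all }w.\label{eq:taylor2}
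\end{align}
Holomorphic extensions of a function on $\Omega$ to different sets $\calD_\rho(p)$ agree on overlaps, because a nonempty overlap is convex and contains an open subset of $\Omega$.

To each $p=(s,x)\in\Omega$ we attach a basis $B(p)$. Order the indices $1,\dots,J+d$ by increasing $\delta_j=\delta_j(p)$. Keep an index if its gradient is not in the span of the earlier gradients. Let $(e_i)_{i\in B(p)}$ be the dual basis of $(\nabla\ell_i)_{i\in B(p)}$. There are finitely many bases, so $|e_i|\le C$. Each $\nabla\ell_j$ is a combination of selected gradients that come no later than $j$. Therefore
\begin{equation}\label{eq:greedy}
\nabla\ell_j\cdot e_i\ne0\quad\Longrightarrow\quad\delta_i\le\delta_j .
\end{equation}
Taking $j>J$ shows that $\delta_i\le1$ for all $i\in B(p)$. We also have
\begin{equation}\label{eq:expand}
x'-x=\sum_{i\in B(p)}\big(\ell_i(x')-\ell_i(x)\big)e_i,\qquad x'\in\C^d .
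\end{equation}

\begin{lemma}\label{lem:chart}
There is $\rho_1>0$, depending only on the data, such that the following hold for $p\in\Omega$ and $0<\rho\le\rho_1$.
\begin{enumerate}
\item[(i)] The map $\Xi_{B(p)}$ sends the complex ball of radius $\rho$ around $\Psi_{B(p)}(p)$ into $\calD_{C\rho}(p)$.
\item[(ii)] Every $h\in\calH$ extends holomorphically to $\calD_\rho(p)$, with $|h|\le e^{Cn\rho^2}\|h\|_\calH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $(s',x')$ be the image of a point of the ball. For $i\le J$, we have $\delta_i=\varsigma(s)\cosh\psi_i(p)$. So \eqref{eq:inverse} gives $|s'-s|\le C\rho s$ and $|\ell_i(x')-\ell_i(x)|\le C\rho\delta_i$ for $i\in B(p)$. By \eqref{eq:greedy} and \eqref{eq:expand}, the last bound extends to all indices.

(ii): Let $(s',x')\in\calD_\rho(p)$ and $j\le J$. The numbers $v=\ell_j(x)/\varsigma(s)$ and $v'=\ell_j(x')/\varsigma(s')$ satisfy $|v'-v|\le C\rho\langle v\rangle$. The branch points of $\arsinh$ have distance $\langle v\rangle$ from $v$. So $\arsinh$ is holomorphic on the disc of radius $\langle v\rangle/2$ around $v$, with derivative bounded by $2/\langle v\rangle$. It follows that $\Psi$ is holomorphic on $\calD_\rho(p)$, with $|\Psi-\Psi(p)|\le C\rho$. Now apply \eqref{eq:growth}.
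\end{proof}

We next construct the deformations. Fix $p=(s,x)\in\Omega$, write $\varsigma=\varsigma(s)$, and let
\[
B_+=\{i\in B(p):\delta_i\ge2\varsigma\}.
\]
Fix a smooth real function $\chi$ that equals one for $|y|\le1/4$ and vanishes for $|y|\ge1/2$. For $\omega=(\zeta,\eta)\in\C^{B_+}\times\C^d$ and $y\in\R^d$, set
\[
V_\zeta(y)=\sum_{i\in B_+}\zeta_i\,\delta_i\,\chi\Big(\frac{y-x}{\delta_i}\Big)e_i,\qquad\Theta_\omega(y)=y+V_\zeta(y)+\varsigma\eta .
\]
The field $V_\zeta$ is constant on $\{|y-x|\le\varsigma/2\}$, and
\begin{equation}\label{eq:V}
|V_\zeta|+|\nabla V_\zeta|+\varsigma|\nabla^2V_\zeta|\le C|\zeta| .
\end{equation}
In particular, $\Theta_\omega$ is a diffeomorphism of $\R^d$ for small real $\omega$. We write $M_\zeta=(I+\nabla V_\zeta)^{-1}$ for the inverse of its Jacobian matrix.

\begin{lemma}\label{lem:deform}
There is $\rho_2>0$, depending only on the data, such that the following hold for $|\omega|<\rho_2$.
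\begin{enumerate}
\item[(i)] For $y\in\R^d$ and $j\le J$, we have $|\nabla\ell_j\cdot V_\zeta(y)|\le C|\zeta||\ell_j(y)|$. Consequently,
\[
|\ell_j(\Theta_\omega(y))-\ell_j(y)|\le C|\omega|\,\delta_j(s,y),\qquad 1\le j\le J+d .
\]
\item[(ii)] There is an affine map $x'\mapsto\omega(x')$ with real coefficients such that $\Theta_{\omega(x')}(x)=x'$, and $|\omega(x')|\le C\rho$ whenever $(s',x')\in\calD_\rho(p)$.
\item[(iii)] There are operators $\calG_\omega$ of the form \eqref{eq:generator}, with coefficients that are holomorphic in $\omega$ and satisfy
\[
|a_\omega|+\varsigma|b_\omega|+|r_\omega|\le C,\qquad|\nu_\omega(y,z)|\le C\bar\nu(z),
\]
such that $(\calG f)\circ\Theta_\omega=\calG_\omega(f\circ\Theta_\omega)$ for real $\omega$ and $f\in C_b^2\cup H^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Only the terms with $\nabla\ell_j\cdot e_i\ne0$ contribute. For these, \eqref{eq:greedy} gives $\ell_j(x)^2\ge\delta_i^2-\varsigma^2\ge\frac34\delta_i^2$. On the support of the $i$-th term, we therefore have $|\ell_j(y)|\ge\delta_i/3$. This proves the first bound. The second follows from it and \eqref{eq:V}, since $\varsigma\le C$.

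(ii): In \eqref{eq:expand}, write the terms with $i\in B_+$ as $\zeta_i\delta_ie_i$, and the sum of the others as $\varsigma\eta$. The latter terms have $\delta_i<2\varsigma$, so $|\eta|\le C\rho$.

(iii): Let $\omega$ be real and $v=f\circ\Theta_\omega$. Then $(\nabla f)\circ\Theta_\omega=M_\zeta^\top\nabla v$. Using this identity twice expresses the local part of $(\calG f)\circ\Theta_\omega$ through $v$. The resulting coefficients are polynomials in the entries of $M_\zeta$, $\nabla M_\zeta$, and $(a,b,r)\circ\Theta_\omega$. The factor $\nabla M_\zeta=O(1/\varsigma)$ enters only the first-order coefficient, and only linearly.

In the jump integral at the point $\Theta_\omega(y)$, write the jump size as $Z=\Theta_\omega(y+z)-\Theta_\omega(y)$. The integral becomes
\[
\int\big(v(y+z)-v(y)-M_\zeta(y)Z\cdot\nabla v(y)\big)\,\nu_\omega(y,z)\,dz,
\]
where
\[
\nu_\omega(y,z)=\nu(\Theta_\omega(y),Z)\det\big(I+\nabla V_\zeta(y+z)\big).
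\]
By \eqref{eq:V}, also for complex $\omega$,
\[
|\Theta_\omega(y)-y|\le C|\omega|,\qquad|Z-z|\le C|\omega|\min(1,|z|),\qquad|M_\zeta(y)Z-z|\le C|z|^2/\varsigma .
\]
By the first two bounds and Assumption~\ref{asm:model}, all these expressions extend holomorphically in $\omega$, and $|\nu_\omega|\le C\bar\nu$. By the third, replacing $M_\zeta(y)Z$ with $z$ changes the drift by a holomorphic term of size at most $C/\varsigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
\emph{Case (E).} Here $\varsigma=\sqrt s$. Write $U(\sigma,\cdot)=e^{\sigma\calG}g$, so that $u_\eps=U$ on $\Omega$. Let
\[
\mathbb X=L^2(0,s;H^2)\cap H^1(0,s;L^2),\qquad\mathbb Y=L^2(0,s;L^2)\times H^1,
\]
and equip $\mathbb X$ with the norm $\|v\|_{L^2H^2}+\|\partial_\sigma v\|_{L^2L^2}+\sup_\sigma\|v(\sigma)\|_{H^1}$. Generators of analytic semigroups on Hilbert spaces have maximal $L^2$-regularity~\cite{deSimon}, and the trace space here is $H^1$. This means that
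\[
\calP v=(\partial_\sigma v-\calG v,\ v(0))
\]
is an isomorphism from $\mathbb X$ to $\mathbb Y$. Extending right-hand sides by zero to $(0,T+1)$ shows that $\|\calP^{-1}\|\le C$, uniformly in $s$.

For small real $\theta$ and $\omega=(\zeta,\eta)$, define
\[
v_{\theta,\omega}(\sigma,y)=U\big((1+\theta)\sigma,\ \Theta_{(\zeta,\sigma\eta/s)}(y)\big),\qquad0\le\sigma\le s .
\]
This function lies in $\mathbb X$, since $g\in H^1$. By the chain rule and Lemma~\ref{lem:deform}(iii), it satisfies
\begin{equation}\label{eq:deformed}
\calP_{\theta,\omega}v_{\theta,\omega}=\big(0,\ g\circ\Theta_{(\zeta,0)}\big),
\end{equation}
where
\[
\calP_{\theta,\omega}v=\Big(\partial_\sigma v-(1+\theta)\calG_{(\zeta,\sigma\eta/s)}v-s^{-1/2}M_\zeta\eta\cdot\nabla v,\ v(0)\Big).
\]

We claim that the operator and the right-hand side in \eqref{eq:deformed} are bounded and holomorphic for complex $|(\theta,\omega)|<c$, uniformly in $p$. For the operator, the second-order coefficients are bounded, and the jump term is controlled by \eqref{eq:L2taylor}. The first-order coefficients have size $Cs^{-1/2}$. This is offset by the length of the time interval:
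\[
s^{-1/2}\|\nabla v\|_{L^2(0,s;L^2)}\le\sup_\sigma\|v(\sigma)\|_{H^1}.
\]
Thus $\|\calP_{\theta,\omega}\|\le C$. The family is weakly holomorphic by dominated convergence, and hence holomorphic.

For the right-hand side, Lemma~\ref{lem:deform}(i) shows that $\Theta_{(\zeta,0)}$ preserves the sign of every $\ell_j$, $j\le J$, when $\zeta$ is real and small. It therefore maps each cell $O$ into itself. On $O$, the initial value equals $g_O(y+V_\zeta(y))$. By Assumption~\ref{asm:payoff}, this formula defines a bounded holomorphic function of $\zeta$ with values in $\bigoplus_OH^1(O)$. For real $\zeta$, its values lie in the closed subspace $H^1(\R^d)$. By the identity theorem, they do so for complex $\zeta$ as well. This proves the claim.

Cauchy's estimates now give $\|\calP_{\theta,\omega}-\calP\|\le C|(\theta,\omega)|$. By a Neumann series, $(\theta,\omega)\mapsto v_{\theta,\omega}(s,\cdot)\in L^2$ extends holomorphically to a complex ball of radius $c$, with norm at most $C$.

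It remains to pass to point values. Let $E=\{y\in\R^d:|y-x|<\sqrt s/2\}$. For real parameters and $y\in E$,
\[
v_{\theta,\omega}(s,y)=U\big((1+\theta)s,\ y+V_\zeta(x)+\sqrt s\,\eta\big).
\]
Hence $s^{|\alpha|/2}\partial_y^\alpha v_{\theta,\omega}(s,\cdot)=\partial_\eta^\alpha v_{\theta,\omega}(s,\cdot)$ as distributions on $E$. This identity extends to complex parameters. After halving the radius of the parameter ball, its right-hand side is holomorphic and bounded by $C$ in $L^2$, for $|\alpha|\le d$. By the rescaled Sobolev embedding on $E$, the value $v_{\theta,\omega}(s,x)$ is holomorphic and bounded by $Cs^{-d/4}$. Substituting $\theta=s'/s-1$ and $\omega=\omega(x')$ gives the required extension of $U(s',x')$ to $\calD_\rho(p)$.

\emph{Case (P).} Here $\varsigma=\sqrt\eps$. Apply case (E) to the generator $\Delta$ at $s=\eps$, where the scales $\delta_j$ of the two cases coincide. Together with Lemma~\ref{lem:deform}(i), it shows that the entire function $g_\eps$ satisfies
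\[
|g_\eps(\Theta_\omega(y))|\le C\eps^{-d/4},\qquad y\in\R^d,\quad|\omega|<c .
\]
With $Z$ and $\nu_\omega$ as in the proof of Lemma~\ref{lem:deform}, define
\[
\calG^\eps_\omega v(y)=\int\big(v(y+z)-v(y)\big)\,m_\eps(Z)\,\nu_\omega(y,z)\,dz-r(\Theta_\omega(y))v(y).
\]
For $|Z-z|\le|z|/10$, we have $|m_\eps(Z)|\le4m_\eps(z)$. By \eqref{eq:activity}, the norm of $\calG^\eps_\omega$ on bounded measurable functions is at most $C\ln(1/\eps)$. Hence the series
\[
\sum_{i\ge0}\frac{\tau^i}{i!}\big[(\calG^\eps_\omega)^i(g_\eps\circ\Theta_\omega)\big](x)
\]
is holomorphic and bounded by $\eps^{-C}$ for $|\tau|<2T+2$ and $|\omega|<c$. For real $\omega$, we have $(\calG^\eps f)\circ\Theta_\omega=\calG^\eps_\omega(f\circ\Theta_\omega)$, so the series equals $(e^{\tau\calG^\eps}g_\eps)(\Theta_\omega(x))$. Substitute $\tau=s'-\eps$ and $\omega=\omega(x')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
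The bounds on $\Omega$ follow from Lemma~\ref{lem:chart}(ii) with $\rho=n^{-1/2}$, Cauchy's estimates, and $\|\calG f\|_\infty\le C\|f\|_{C_b^2}$. The same lemma with a fixed radius gives the extensions of $h$ and $\partial_sh$.

To extend $\calG h$, let $(s',x')\in\calD_\rho(p)$, put $\omega=\omega(x')$, and consider $v(y)=h(s',\Theta_\omega(y))$. By Lemma~\ref{lem:deform}(i), the point $(s',\Theta_\omega(y))$ lies in $\calD_{C\rho}(s,y)$ for every $y\in\R^d$. Choose $\rho$ so small that $|\omega|<\rho_2$ and $C\rho\le\rho_1/2$. Then $v$, $\nabla v$, and $\nabla^2v$ are holomorphic in $(s',x')$. By Lemma~\ref{lem:chart}(ii), Cauchy's estimates, and \eqref{eq:V}, they are bounded by $e^{Cn}\|h\|_\calH$, uniformly in $y$. Here we used $\eps^{-1}\le e^n$. By Lemma~\ref{lem:deform}(iii), the function $(s',x')\mapsto(\calG_\omega v)(x)$ is holomorphic and obeys a bound of the same form. At real points, it equals $\calG h(s',x')$.
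\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We glue local Taylor polynomials with a Gaussian partition of unity in feature space. By Proposition~\ref{prop:analytic} and Lemma~\ref{lem:chart}(i), there is $\rho\in(0,1)$ with the following property. For every $p\in\Omega$, the function $f_p=u_\eps\circ\Xi_{B(p)}$ is holomorphic and bounded by $\eps^{-C}$ on the complex ball of radius $\rho$ around $\Psi_{B(p)}(p)$. Regard $f_p$ as a function on the ball of radius $\rho$ around $\Psi(p)$ in $\C^q$ that does not depend on the other coordinates. Since $\Xi_B$ is a global inverse of $\Psi_B$,
\begin{equation}\label{eq:local}
f_p(\Psi(p'))=u_\eps(p')\qquad\text{for all }p'\in\Omega\text{ with }|\Psi(p')-\Psi(p)|<\rho .
\end{equation}

Let $\calN\subset\R^q$ be the $\rho/8$-neighborhood of $\Psi(\Omega_{2n})$. Its volume is at most $Cn^q$, because $|\Psi|\le Cn$ on $\Omega_{2n}$. Choose a measurable map $z\mapsto p_z$ from $\calN$ to a finite subset of $\Omega_{2n}$ such that $|z-\Psi(p_z)|\le\rho/4$. Let $P_z$ be the Taylor polynomial of $f_{p_z}$ at $\Psi(p_z)$ of degree $m=\lfloor\rho^2n/8\rfloor$. For $\xi\ge1$, we have $\ln\xi\le\xi-1\le(\xi-\frac14)^2$. So \eqref{eq:taylor2} gives
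\begin{equation}\label{eq:poly}
|P_z(w)|\le\eps^{-C}e^{n|w-z|^2/8},\qquad w\in\C^q .
\end{equation}
With $G(w)=(n/2\pi)^{q/2}e^{-n\,w\cdot w/2}$, define
\[
F(w)=\int_\calN G(w-z)P_z(w)\,dz,\qquad h^\star=F\circ\Psi .
\]
The function $F$ is entire and real on $\R^q$. By \eqref{eq:poly},
\[
|G(w-z)P_z(w)|^2e^{-2n|\im w|^2}\le\eps^{-C}e^{-3n|w-z|^2/4}.
\]
Thus \eqref{eq:fock} and Minkowski's inequality give $\|h^\star\|_\calH\le\|F\|_n\le\eps^{-C}$.

Since $G$ has integral one over $\R^q$,
\[
h^\star-u_\eps=\int_{\R^q}G(\Psi-z)\big(P_z\circ\Psi-u_\eps\big)\,dz,
\]
where we set $P_z=0$ for $z\notin\calN$. Differentiate at most twice under the integral sign, and evaluate at $p\in\Omega_{2n}$. The derivatives of $\Psi$ and $u_\eps$ that appear are bounded by $\eps^{-C}$. Put $w=\Psi(p)$ and split the integral into two parts.

If $|z-w|<\rho/8$, then $z\in\calN$ and $|w-\Psi(p_z)|<3\rho/8$. By \eqref{eq:local}, the bracket equals $(P_z-f_{p_z})\circ\Psi$ near $p$. By \eqref{eq:taylor1} and Cauchy's estimates, the differentiated integrand is at most $\eps^{-C}2^{-m}$.

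If $|z-w|\ge\rho/8$, apply Cauchy's estimates to \eqref{eq:poly} on balls of radius $n^{-1/2}$. They bound the derivatives of $P_z$ of order at most two by $\eps^{-C}e^{n|w-z|^2/4}$. Those of $G(\cdot-z)$ are bounded by $\eps^{-C}e^{-3n|w-z|^2/8}$. So the differentiated integrand is at most $\eps^{-C}e^{-n|w-z|^2/8}$.

Consequently, all derivatives of $h^\star-u_\eps$ of order at most two are bounded by $\eps^{-C}e^{-cn}$ on $\Omega_{2n}$. On $\Omega_n$, this controls the local part of $\calA(h^\star-u_\eps)$ and the jumps with $|z|\le n$. By Propositions~\ref{prop:analytic} and~\ref{prop:residual}, $|\nabla^2(h^\star-u_\eps)|\le\eps^{-C}$ on all of $\Omega$. The remaining jumps therefore contribute at most
\[
\eps^{-C}\int_{|z|>n}|z|^2\bar\nu(z)\,dz\le C\eps^{-C}e^{-\rho_0n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|\Psi|\le Cn$ on $\Omega_n$, each basis contributes points from at most $(CLn)^{d+1}$ boxes. This gives the bound on $N$. Below, we take first $L$ and then $n$ large.

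\emph{Residuals at the collocation points.} For large $L$, the quantities in Proposition~\ref{prop:approx} satisfy $\eps^{-C}e^{-cn}\le\sqrt\eps$ and $\lambda\|h^\star\|_\calH^2\le\eps^{L-2C}\le\eps$. With Lemma~\ref{lem:reg}, we obtain
\[
\widehat\Phi_\lambda(\widehat h_n)\le\widehat\Phi_\lambda(h^\star)\le CN\eps\le1 .
\]
Hence
\begin{equation}\label{eq:nodes}
\|\widehat h_n\|_\calH\le e^{n/L},\qquad\max_{X_1}|\calA\widehat h_n|+\max_{X_2}|\widehat h_n-u_\eps|\le C\sqrt{N\eps}.
\end{equation}

\emph{Residuals between the points.} Let $p\in\Omega_{n-1}$ and $B=B(p)$, and let $Q$ be a box of the tiling that contains $\Psi_B(p)$. By Lemma~\ref{lem:chart}(i), $\Xi_B(Q)\subset\calD_{C/L}(p)\cap\Omega\subset\Omega_n$. So all nodes of $Q$ are mapped into $X_1$.

By Proposition~\ref{prop:residual} and Lemma~\ref{lem:chart}(i), the function $f=(\calA\widehat h_n)\circ\Xi_B$ is holomorphic and bounded by $e^{Cn}$ on a complex ball of radius $c$ around $\Psi_B(p)$. Let $P$ be its Taylor polynomial of degree $n$ at this point. By \eqref{eq:taylor1}, for large $L$,
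\begin{equation}\label{eq:remainder}
|f-P|\le e^{Cn}(C/L)^n\le e^{-n}\qquad\text{on }Q .
\end{equation}
The Lebesgue constant of the tensor Chebyshev--Lobatto grid is at most $(n+1)^{d+1}$. Therefore
\[
|\calA\widehat h_n(p)|=|P(\Psi_B(p))|\le(n+1)^{d+1}\big(C\sqrt{N\eps}+e^{-n}\big)\le\eps^{2/5}.
\]
If $p$ has $s=\eps$, apply the same argument to $\widehat h_n-u_\eps$ on the face $\{y_0=\ln\eps\}$ of $Q$. This function is holomorphic by Propositions~\ref{prop:analytic} and~\ref{prop:residual}, and the nodes of the face are mapped into $X_2$. We obtain $|\widehat h_n-u_\eps|(p)\le\eps^{2/5}$.

\emph{Localization.} Let $f=\widehat h_n-u_\eps$. On $\Omega_{n-1}$, both $\calA f$ and the terminal value of $f$ are bounded by $2\eps^{2/5}$. On all of $\Omega$, they are bounded by $\eps^{-C}e^{n/L}\le e^{2n/L}$, by \eqref{eq:nodes} and Proposition~\ref{prop:residual}. So Lemma~\ref{lem:max} applies with
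\[
W(x)=2\eps^{2/5}+e^{2n/L}e^{\rho_0(\langle x\rangle-n+1)} .
\]
For $|x|\le2n/3$ and large $L$, the second term is at most $\eps$. Thus $|f|\le C\eps^{2/5}$ there. Together with Lemma~\ref{lem:reg} and \eqref{eq:parameters}, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greeks}]
Fix $(t,x)$ with $|x|\le n/2$, $\tau=T-t>0$, and $\delta=\delta(t,x)>0$. For $i\ge n$, consider
\[
f_i(y_0,y)=(\widehat h_{i+1}-\widehat h_i)(t+\tau y_0,\ x+\delta y).
\]
At both refinement levels, $s\ge\tau$ and $\delta_j\ge\delta/2$ for all $j$. By Proposition~\ref{prop:residual} and \eqref{eq:nodes}, $f_i$ is holomorphic and bounded by $e^{Ci}$ on a complex ball of radius $c$ around zero. By \eqref{eq:main}, $|f_i|\le Ce^{-2i/(5L^2)}$ on the real cube $[0,1/L]^{1+d}$.

Let $\mu=m+|\alpha|$. As in \eqref{eq:remainder}, with $L_0$ chosen large enough, the Taylor polynomial of $f_i$ of degree $i+\mu$ differs from $f_i$ by at most $e^{-i}$ on this cube. Markov's inequality, applied $\mu$ times to this polynomial, gives
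\[
\tau^m\delta^{|\alpha|}\big|\partial_t^m\partial_x^\alpha(\widehat h_{i+1}-\widehat h_i)(t,x)\big|\le C\big(2L(i+\mu)^2\big)^\mu e^{-2i/(5L^2)} .
\]
Hence all derivatives of $\widehat h_i$ converge locally uniformly on $\{t<T,\ \delta>0\}$. Their limits are the derivatives of $u$. Summing over $i\ge n$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Gamma=\gamma_1/\eps$, $m=3N$, $f(y)=h(T,K+y)$, and $\kappa=\sup_{|y|\le1}|f(y)-y^+|$. We may assume $\kappa\le1/4$. At maturity, each representer is a polynomial of degree at most two times a translate of $e^{-\Gamma y^2/2}$. So $E(y)=e^{\Gamma y^2/2}f(y)$ lies in a translation-invariant space of exponential polynomials of dimension at most $m$. Consequently, every matrix of the form $(E(y_i+y'_j))_{i,j=0}^m$ is singular. We use this twice.

First, take $y_i=y'_i=\frac14+\frac i{4m}$. Scaling rows and columns by $e^{-\Gamma y_i^2}$ gives the singular matrix with entries
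\[
f(y_i+y_j)\,e^{-\Gamma(i-j)^2/(32m^2)} .
\]
Here $\frac14\le f(y_i+y_j)\le\frac54$. If $\Gamma\ge96m^2$, the off-diagonal row sums are at most $\frac52\sum_{l\ge1}e^{-3l^2}<\frac14$. The matrix would be strictly diagonally dominant. Hence $\Gamma<96m^2$.

Second, let $\xi=1/(50m^2)$ and consider the singular matrix $M=(E((i-j+1)\xi))_{i,j=0}^m$. All arguments $y$ in it satisfy $|y|\le(m+1)\xi$, so that $\Gamma y^2\le1/5$. With $\varphi(y)=ye^{\Gamma y^2/2}$ and the lower shift matrix $S$, we can write
\[
M=\sum_{l=0}^m\varphi((l+1)\xi)S^l+M',\qquad|M'_{ij}|\le2\kappa .
\]
Multiplying by $(I-S)^2$ gives
\[
(I-S)^2M=\varphi(\xi)I+\sum_{l=1}^m\big(\varphi((l+1)\xi)-2\varphi(l\xi)+\varphi((l-1)\xi)\big)S^l+(I-S)^2M' .
\]
We have $\varphi(\xi)\ge\xi$. The second differences are nonnegative by convexity, and their sum is at most $\xi(\varphi'((m+1)\xi)-1)\le\xi/2$. The absolute row sums of the last term are at most $8(m+1)\kappa$. A singular matrix is not strictly diagonally dominant, so $8(m+1)\kappa\ge\xi/2$. Thus $\kappa\ge1/(1600m^3)\ge10^{-5}N^{-3}$.
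\end{proof}

\end{document}
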